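\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assume}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}[section]

\title{\LARGE \bf Dendritic trafficking: oscillations can drive permanent overgrowth in a model of slow structural plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synaptic scaling can oscillate because cargo reaches the dendrites with a lag. Simulations of the model of Aljaberi, O'Leary and Forni suggest that slow structural plasticity then shortens the dendrite until the oscillation stops. We ask what length an oscillating neuron tends to. For uniform translation rates, slow growth and a small integrator leak, we answer this in two asymptotic regimes: low gain with a steep calcium sensor, and high gain with mRNA production clipped at zero. In both, for explicit sets of initial states, the oscillation replaces the growth law by one of its chords. For the model's sigmoidal law and a steep sensor, the resulting drive is positive exactly when the calcium target is below half saturation. If the drive outweighs disassembly, the dendrite stays too long and activity oscillates forever. We also bound the asymptotic length at every fixed gain. It follows that, for slow growth and small leak, a growth law excludes overgrowth for all parameters if and only if it lies below its tangent at zero error.
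\end{abstract}

\section{INTRODUCTION}

A neuron can correct its average activity by changing how many ion channels it makes, or by changing the size of its dendritic arbor. The first mechanism is synaptic scaling \cite{turrigiano} and the second is structural plasticity \cite{vanooyen}. Both respond to intracellular calcium. Scaling acts through cargo that must be transported and translated, and the resulting lag can make it oscillate.

Aljaberi, O'Leary and Forni \cite{aof} coupled the two mechanisms in a model where dendritic length sets the capacity of a crowded transport chain. Their stability theorem concerns small scaling gains and slow growth. For a larger gain, their simulations show an oscillating neuron that retracts and settles. They suggest that growth responds to the bias of the oscillation, that is, to the offset of mean calcium from its target. Related work certifies oscillations at fixed length by solving matrix inequalities numerically \cite{aof19}, and proves stability at small gain when local feedback is added \cite{abof}. To our knowledge, no theorem describes the growth of a neuron whose scaling loop oscillates.

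Synaptic scaling is a nearly perfect integrator, so it removes the bias of any bounded oscillation. What remains to drive growth is the curvature of the growth law. We compute this drive for uniform translation rates, slow growth and small integrator leak, in two regimes: low gain with a steep sensor, and high gain with clipped production. The drive can have either sign. When it outweighs disassembly, an open set of initial states leads to permanent overgrowth and permanent oscillation. In one high-gain example, based on the parameters of \cite{aof} with a lower calcium target, the dendrite ends up more than 35 times as long as at any equilibrium. We also prove an upper bound on length, which this example attains asymptotically, and we characterize the growth laws that exclude overgrowth.

The closest idea is due to Cannon and Miller \cite{cannon}. They showed that two homeostatic controllers sensing different nonlinear functions of a noisy firing rate can regulate its mean and variance. The reshaping of a nonlinearity by a fast signal is also familiar from dither \cite{zames}. Here the loop has to generate the fluctuation itself, and most of the work lies in proving that it keeps doing so while the morphology changes. Our low-gain limit is a relay feedback system, for which fast switching and sliding are known obstacles \cite{jra}. We exclude them with an explicit indefinite energy function, in the spirit of Lur'e--Postnikov functions \cite{khalil} and dominance theory \cite{fs}.

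Sections \ref{sec:scaling} and \ref{sec:growth} recall the model and introduce the chord of the growth law. Section \ref{sec:main} states and discusses the results. All proofs are in the appendix.

\section{Synaptic scaling}
\label{sec:scaling}

\subsection{Cargo trafficking}
Let $m_0$ be the somatic cargo, and let $m_1,\dots,m_n$ be the cargo in $n\ge1$ dendritic compartments of capacity $c=L/n$. The transport model of \cite{aof} is
\begin{equation}\label{eq:m}
\begin{aligned}
\dot m_0&=u^+-J_0-\omega_m m_0,\\
\dot m_i&=J_{i-1}-J_i-\omega_m m_i,\qquad 1\le i\le n.
\end{aligned}
\end{equation}
The fluxes are $J_0=m_0(c-m_1)$, $J_n=0$, and $J_i=f(m_i/c,m_{i+1}/c)$ for $0<i<n$, where
\[
f(x,x')=v_f\,x(1-x')-v_b\,x'(1-x).
\]
We have written $u^+=\max\{u,0\}$ where \cite{aof} has $u$, since negative production can make concentrations negative. This change plays no role in Theorem \ref{thm:steep}, where $u$ stays positive. We set $M=\sum_{i\ge1}m_i$ and $N=m_0+M$, so that $\dot N=u^+-\omega_mN$.

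\subsection{Electrical activity and regulation}
We take the same translation rate $s$ in every compartment. The average conductance $g$ and the calcium concentration $C$ then obey
\begin{equation}\label{eq:g}
\dot g=\frac sn M-\omega_g g,\qquad C=h(g)=\frac{\alpha}{1+\exp(-V(g)/\beta)},
\end{equation}
where $V(g)=(gE_g+g_{leak}E_{leak})/(g+g_{leak})$. With target $C_\star$ and gain $k$, the controller is
\begin{equation}\label{eq:u}
\dot u=ke-\omega_u u,\qquad e=C_\star-C .
\end{equation}

\section{Structural plasticity and its chords}
\label{sec:growth}

The dendritic length evolves according to
\begin{equation}\label{eq:L}
\tau\dot L=\phi(e)-\omega_LL .
\end{equation}
The simulations of \cite{aof} use the law of \cite{vanooyen}, which can be written as
\begin{equation}\label{eq:tanh}
\phi(e)=\tanh\big(e/(2\eta)\big).
\end{equation}
The following assumption is in force throughout.

\begin{assume}
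The function $\phi:\mathbb R\to\mathbb R$ is $C^1$ and strictly increasing, with $\phi(0)=0$. Moreover $E_{leak}<0<E_g$, $0<C_\star<\alpha$, $v_b\ge0$, and all other parameters are positive.
\end{assume}

Thus $h$ is increasing and $|e|<\alpha$. A state is \emph{physical} if $L>0$, $m_0\ge0$, $g\ge0$, and $0\le m_i\le c$ for $i\ge1$.

For constant $u,L>0$, let $\bar g(u,L)$ be the steady conductance. By Lemma \ref{lem:steady}, it increases from $0$ to a limit $g_\infty(L)$ as $u$ grows, and $g_\infty$ is an increasing bijection of $(0,\infty)$. If
\begin{equation}\label{eq:feas}
h(0)<C_\star<h(\infty),
\end{equation}
the target is attainable at steady state exactly when $L$ exceeds
\[
L_\star=g_\infty^{-1}\big(h^{-1}(C_\star)\big).
\]
As $\beta\to0$, the sensor becomes a switch at $g_\circ=-g_{leak}E_{leak}/E_g$, and $L_\star$ tends to $L_\circ=g_\infty^{-1}(g_\circ)$. For $L>L_\circ$ we define $u_\circ(L)$ by $\bar g(u_\circ(L),L)=g_\circ$.

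The length $L_\star$ is the natural benchmark. Under \eqref{eq:feas} the closed loop has an equilibrium, and for any $\varepsilon>0$ all equilibria satisfy $L<L_\star+\varepsilon$ once $\omega_u/k$ is small (Appendix, Part 1). By \emph{overgrowth} we mean a length that exceeds this benchmark by a fixed margin at arbitrarily large times.

Suppose that the error alternates between two values $e_-<0<e_+$ and has mean zero. This fixes the fraction of time spent at each value. The mean of $\phi(e)$ is then the height at zero of the chord of $\phi$ over $[e_-,e_+]$:
\begin{equation}\label{eq:chord}
\Phi(e_-,e_+)=\frac{e_+|e_-|}{e_++|e_-|}\left(\frac{\phi(e_+)}{e_+}-\frac{\phi(e_-)}{e_-}\right).
\end{equation}
We next give conditions under which the closed loop behaves in this way.

\section{Growth under oscillatory synaptic scaling}
\label{sec:main}

In each statement, all parameters not constrained by $\delta$ are fixed, and $\delta$ may depend on them. For a steep sensor, define
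\[
L_{osc}=\Phi(C_\star-\alpha,C_\star)/\omega_L,
\]
\[
\bar L(t)=L_{osc}+\big(L(0)-L_{osc}\big)\exp(-\omega_Lt/\tau).
\]
Let $t_\varepsilon=\infty$ if $L_{osc}>L_\circ$. Otherwise let $t_\varepsilon$ be the first time at which $\bar L\le L_\circ+\varepsilon$.

\begin{thm}[Low gain, steep sensor]\label{thm:steep}
Let $\mathcal K$ be a compact set of physical states with $L>L_\circ$, $u>0$ and $u\ne u_\circ(L)$, and let $0<\varepsilon<\alpha/2$. There exist $\delta,\Theta>0$ such that, if
\begin{equation}\label{eq:reg1}
k<\delta,\quad \beta<\delta k,\quad \omega_u<\delta k,\quad \tau>1/(\delta k),
\end{equation}
then every solution of \eqref{eq:m}--\eqref{eq:L} starting in $\mathcal K$ has the following properties.

(i) For $0\le t<t_\varepsilon$ it is physical, $u(t)>0$, and $|L(t)-\bar L(t)|\le\varepsilon$.

(ii) On every interval of length $\Theta$ in $[\Theta/k,t_\varepsilon)$, the fractions of time with $C>\alpha-\varepsilon$ and with $C<\varepsilon$ are within $\varepsilon$ of $C_\star/\alpha$ and $1-C_\star/\alpha$, respectively.
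\end{thm}

This is compatible with the stability theorem of \cite{aof}, whose gain bound depends on $\beta$ and $\omega_u$.

At high gain the sensor need not be steep, because the dendrite alternately fills and empties. For $L>L_\star$, define
\[
F(L)=\Phi\big(C_\star-h(g_\infty(L)),\,C_\star-h(0)\big)-\omega_LL .
\]

\begin{thm}[High gain]\label{thm:high}
Assume \eqref{eq:feas}, and let $[L_1,L_2]\subset(L_\star,\infty)$ contain no zero of $F$. Let $\mathcal K$ be a compact set of physical states with $L\in[L_1,L_2]$, $u\ge0$ and $C<C_\star$, and let $\varepsilon>0$. There exists $\delta\in(0,1)$ such that, if
\begin{equation}\label{eq:reg2}
k>1/\delta,\quad \omega_u\ln k<\delta,\quad \tau>(\ln k)/\delta,
\end{equation}
then every solution starting in $\mathcal K$ has the following properties.

(i) Let $\tau\dot{\tilde L}=F(\tilde L)$ and $\tilde L(0)=L(0)$. Then $|L-\tilde L|\le\varepsilon$ for as long as $\tilde L\in[L_1,L_2]$.

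(ii) If $F>0$ on $[L_1,L_2]$, the solution is physical for all $t\ge0$ and $\liminf_{t\to\infty}L\ge L_2$. Moreover,
\[
\liminf_{t\to\infty}C\le h(0)+\varepsilon,\quad
\limsup_{t\to\infty}C\ge h(g_\infty(L_2))-\varepsilon .
\]
\end{thm}

The third result holds at every gain. Let $\hat\Phi$ be the smallest value at zero of an affine function that lies above $\phi$ on $[C_\star-\alpha,C_\star]$.

\begin{thm}[Largest possible length]\label{thm:ceiling}
Assume \eqref{eq:feas} and fix any $k>0$. For every compact set $\mathcal K$ of physical states and every $\varepsilon>0$, there exists $\delta>0$ with the following property. If $\omega_u<\delta$ and $\tau>1/\delta$, then every solution starting in $\mathcal K$ is physical for all $t\ge0$, and
\begin{equation}\label{eq:ceiling}
\limsup_{t\to\infty}L\le\max\{L_\star,\hat\Phi/\omega_L\}+\varepsilon .
\end{equation}
\end{thm}

A first consequence is that \emph{the calcium target sets the sign of the drive}. For \eqref{eq:tanh}, the ratio $\phi(e)/e$ is even and strictly decreasing in $|e|$. By \eqref{eq:chord}, $L_{osc}$ has the sign of $\alpha/2-C_\star$. With a low target, calcium spends long periods slightly below the target and short periods far above it. A saturating growth law discounts the large errors, so elongation wins. The value of $L_{osc}$ does not depend on the gain, on the number of compartments, or on the rates of transport, translation, and cargo or channel degradation.

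The simulations of \cite{aof} use $C_\star=\alpha/2$, which is exactly the neutral value. For this target, the retraction in Theorem \ref{thm:steep} is due to the disassembly term $-\omega_LL$ alone.

A second consequence is that \emph{overgrowth can be large}. Take the parameters of \cite[Table I]{aof}:
\begin{gather*}
n=2,\quad v_f=1,\quad v_b=0.5,\quad \alpha=\beta=1,\\
\omega_m=\omega_g=\omega_L=\eta=0.1,\\
g_{leak}=0.25,\quad E_{leak}=-50,\quad E_g=20.
\end{gather*}
Set $s=1$, a value that the table leaves open, and lower the target to $C_\star=0.2$. The proof of Lemma \ref{lem:steady} gives
\[
g_\infty(L)=2.5L\left(1+\frac1{1+0.05L}\right),\qquad L_\star\approx0.114 .
\]
For $L\ge0.25$ we have $h(g_\infty(L))>0.9997$, while $h(0)<10^{-21}$. The chord value in $F$ therefore exceeds $0.4091$, so $F>0$ on $[0.25,4.09]$.

The chord over $[-0.8,0.2]$ has slope less than $1.77$, and $\phi'(0.2)>2.09$. Since $\phi$ is concave for $e>0$ and convex for $e<0$, this chord lies above $\phi$. Hence
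\[
\hat\Phi=0.8\tanh1-0.2\tanh4=0.4094\ldots
\]
Now start from $L=0.25$ and $m=0$, $g=u=0$, or from any nearby physical state with $u\ge0$. For every large $k$, and then for all small $\omega_u$ and large $\tau$, Theorems \ref{thm:high} and \ref{thm:ceiling} give
\[
4.09\le\liminf_{t\to\infty}L\le\limsup_{t\to\infty}L\le4.10 .
\]
Every equilibrium of the same system has $L<0.115$. Since $\hat\Phi=\omega_LL_{osc}$ here, Theorem \ref{thm:steep} also shows that \eqref{eq:ceiling} is attained as the sensor becomes steep.

A third consequence is that \emph{a small elongation can be irreversible}.

\begin{cor}\label{cor:fragile}
Suppose $L_{osc}>L_\circ$ and let $\varepsilon>0$. There exists $\delta>0$ such that, under \eqref{eq:reg1} and $\tau\omega_u>1/\delta$, every equilibrium satisfies $|L-L_\circ|<\varepsilon/2$. If its length is increased by $\varepsilon$ and its other coordinates are unchanged, the resulting solution satisfies $\limsup_{t\to\infty}|L-L_{osc}|\le\varepsilon$.
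\end{cor}

Finally, \emph{protection requires pruning to be at least as responsive as elongation}. Call $\phi$ \emph{safe} if, for all values of the other parameters, Theorem \ref{thm:ceiling} holds with the right-hand side of \eqref{eq:ceiling} replaced by $L_\star+\varepsilon$.

\begin{cor}\label{cor:safe}
A growth law is safe if and only if $\phi(e)\le\phi'(0)e$ for all $e\in\mathbb R$. In particular, every concave law is safe, and an odd law is safe only if it is linear.
\end{cor}

\section{Conclusions}
In two asymptotic regimes we determined how a neuron grows while its synaptic scaling oscillates. The integrator fixes the duty cycle, and growth follows a chord of the growth law. Depending on this chord, structural plasticity either retracts the dendrite or holds it indefinitely in an overgrown, oscillating state.

The thresholds $\delta$ are not explicit, so the results do not certify a particular numerical gain. At intermediate gains we have only the upper bound. We prove that the oscillation persists, but not that it is periodic. Theorem \ref{thm:high} also relies on the integrator continuing to run while production is clipped. A barrier on the integrator state, as in \cite{aof19}, would need a separate analysis, as would nonuniform translation rates.

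\section*{Appendix: Proofs}

Part 1 collects properties of transport. Part 2 studies a limiting relay system, and Part 3 uses it to prove Theorem \ref{thm:steep}. Parts 4 and 5 prove the other two theorems.

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They do not depend on the parameters constrained by $\delta$. The symbol $o(1)$ refers to $\delta\to0$, uniformly over admissible parameters, initial states and times. We put $\lambda=\min\{\omega_m,\omega_g\}$, and $I$ denotes a compact interval of positive lengths.

\medskip\noindent\emph{Part 1: transport}

While $L\in I$ we have $|\dot L|\le K/\tau$. At a physical state with $m_i=c$, $i\ge1$, the net flux into compartment $i$ is nonpositive. Thus $\dot c-\dot m_i\ge\omega_mc-K/\tau>0$ for large $\tau$. At $m_i=0$ or $g=0$ the corresponding derivative is nonnegative. Hence solutions remain physical while $L\in I$.

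Since $M\le L$, both $g$ and $\dot g$ are then bounded. The equations for $u$ and $N$ exclude finite escape. We also have
\begin{equation}\label{eq:Lmax}
L(t)\le\max\{L(0),\phi(\alpha)/\omega_L\}.
\end{equation}

On physical states, the Jacobian $A$ of \eqref{eq:m} with respect to $m$ is tridiagonal. Its off-diagonal entries are nonnegative and its columns sum to $-\omega_m$. Transport therefore contracts the $\ell^1$ norm at rate $\omega_m$, as is standard for such models \cite{zarai}.

\begin{lem}\label{lem:steady}
For $u,L>0$, system \eqref{eq:m} has a unique physical steady state $\bar m(u,L)$. It is smooth, and for $L\in I$,
\[
|\partial_u\bar m|_1\le1/\omega_m,\qquad |\partial_L\bar m|_1\le K(1+u).
\]
The map $\bar g(\cdot,L)$ has positive derivative and range $(0,g_\infty(L))$, where $g_\infty$ is an increasing homeomorphism of $(0,\infty)$. The linearization from $u$ to $g$ has transfer function
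\begin{equation}\label{eq:tf}
G(z)=\sum_{j=1}^n\frac{a_j}{(z+\omega_m)(z+\omega_g)(z+\mu_j)},
\end{equation}
where $a_j>0$ and $\mu_j>\omega_m$ are continuous in $(u,L)$.
\end{lem}

\emph{Proof.} Write $x_i=m_i/c$ and clamp $x_1=\theta\in[0,1]$. For $i\ge2$,
\begin{equation}\label{eq:clamp}
c\dot x_i=f(x_{i-1},x_i)-f(x_i,x_{i+1})-\omega_mcx_i,
\end{equation}
with the second flux absent for $i=n$. This system is cooperative and $\ell^1$-contracting on the invariant unit cube. Its unique steady state is continuous in $(\theta,c)$. By comparison, it is nondecreasing in $\theta$ and nonincreasing in $c$. Summing the steady equations gives the dendritic cargo
\[
\mathcal M(\theta,c)=c\sum_{i\ge1}x_i=c\theta+f(\theta,x_2)/\omega_m,
\]
where the last term is absent if $n=1$.

The first expression is strictly increasing in $\theta$. The second is strictly increasing in $c$ for $\theta>0$, because $f$ is nonincreasing in its second argument. Steady states of \eqref{eq:m} with $u>0$ correspond to $0<\theta<1$ and
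\[
m_0=\frac{\omega_m\mathcal M}{c(1-\theta)},\qquad u=\omega_m(m_0+\mathcal M).
\]
Here $u$ increases from $0$ to $\infty$ with $\theta$. This gives existence, uniqueness, and
\[
g_\infty(L)=s\,\mathcal M(1,L/n)/(n\omega_g).
\]
The claim about $g_\infty$ follows from $c\le\mathcal M(1,c)\le nc$. The implicit function theorem, with $|A^{-1}|_1\le1/\omega_m$ and $\bar m_0\le u/\omega_m$, gives smoothness and the derivative bounds.

A full compartment loses cargo, and the first empty compartment would gain cargo. So $\bar m$ is interior, and both off-diagonals of $A$ are strictly positive there. Thus $A$ is diagonally similar to an irreducible symmetric tridiagonal matrix. Its eigenvalues are real and simple, and every eigenvector has a nonzero first entry. The largest eigenvalue is $-\omega_m$, whose left eigenvector is positive. Call the others $-\mu_j$.

The transfer function from $u$ to $m_0$ is therefore
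\[
\frac{b_0}{z+\omega_m}+\sum_{j=1}^n\frac{b_j}{z+\mu_j},\qquad b_j>0,\quad \sum_{j=0}^nb_j=1 .
\]
The one from $u$ to $N$ is $1/(z+\omega_m)$. Subtracting gives \eqref{eq:tf} with $a_j=sb_j(\mu_j-\omega_m)/n$. Simplicity of the eigenvalues gives continuity. Finally, $\partial_u\bar g=G(0)>0$. \hfill$\square$

\begin{lem}\label{lem:full}
Consider physical solutions with $L\in I$ and a fixed bound on $g$. For every $\varepsilon_1>0$ there exists $B$ such that, for $\tau\ge B^2$ and $t\ge B$:

(a) if $N\ge B$ on $[t-B,t]$, then $|g(t)-g_\infty(L(t))|\le\varepsilon_1$;

(b) if $N\le1/B$ on $[t-B,t]$, then $g(t)\le\varepsilon_1$.
\end{lem}

\emph{Proof.} Claim (b) follows from \eqref{eq:g} and $M\le N$. In case (a) we have $m_0\ge B-K$, so
\[
\tfrac{d}{dt}(c-m_1)\le-(B-K)(c-m_1)+K .
\]
Hence $1-x_1\le K/B$ on $[t-B+1,t]$. There $c$ is within $K/B$ of $c(t)$, and $|\dot c|\le K/B$. The densities $x_2,\dots,x_n$ thus solve \eqref{eq:clamp} with $\theta=1$ and $c=c(t)$, up to an additive error $O(1/B)$. By contraction, $M=\mathcal M(1,c(t))+O(1/B)$ on $[t-B/2,t]$. Now use \eqref{eq:g} and take $B$ large. \hfill$\square$

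We can now justify the statements on equilibria in Section \ref{sec:growth}. Physical equilibria correspond to positive roots of
\[
C_\star-h\big(\bar g(ke/\omega_u,\phi(e)/\omega_L)\big)-e .
\]
Under \eqref{eq:feas}, this expression is positive near $e=0$ and negative at $e=C_\star$, so a root exists. Every equilibrium has $L\le\phi(\alpha)/\omega_L$. If also $L\ge L_\star+\varepsilon$, then $e$ is bounded away from zero, so $u\to\infty$ as $\omega_u/k\to0$. By Dini's theorem, $\bar g\to g_\infty$ uniformly on compact sets of lengths. This forces $e<0$, a contradiction.

\medskip\noindent\emph{Part 2: persistent switching in the relay limit}

We need a ``dead core'' property of a kind known for sublinear higher-order equations; see \cite{bernis,bmp}. We prove the version used here.

\begin{lem}\label{lem:core}
Let $y\in C^3[0,1]$ have a Lipschitz third derivative. Suppose that $|y^{(4)}|\le K_0$ and $-yy^{(4)}\ge\kappa_0|y|$ almost everywhere, with $\kappa_0>0$. Put
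\[
\nu(t)=\max_{0\le i\le3}|y^{(i)}(t)|^{1/(4-i)} .
\]
If $\nu$ has no zero, then $\max\nu\ge\nu_0$, where $\nu_0>0$ depends only on $K_0$ and $\kappa_0$.
\end{lem}

\emph{Proof.} Let $H=\dot y\ddot y-yy^{(3)}$. Then $|H|\le2\nu^5$ and
\[
\dot H=\ddot y^2-yy^{(4)}\ge\kappa_0|y| .
\]
With $\nu=\nu(t)$, Taylor's formula gives
\[
|y(t+\sigma\nu)-\nu^4p(\sigma)|\le K_0\nu^4\sigma^4/24,
\]
where $p$ has degree at most three and $\max_i|p^{(i)}(0)|=1$. By equivalence of norms on such polynomials, $\int_0^\theta|p|\ge\kappa\theta^4$ for $\theta\le1$. The remainder contributes only $O(\theta^5)$. We can therefore fix $\theta,\kappa_1>0$ such that
\begin{equation}\label{eq:H}
H(t+\theta\nu(t))-H(t)\ge2\kappa_1\nu(t)^5\ge\kappa_1|H(t)|
\end{equation}
whenever $t+\theta\nu(t)\le1$.

Time reversal preserves the hypotheses and changes the sign of $H$, so assume $H(1/2)\ge0$. Set $t_0=1/2$ and $t_{i+1}=t_i+\theta\nu(t_i)$. By \eqref{eq:H}, $H(t_i)$ is positive after one step and then grows by a factor of at least $1+\kappa_1$ per step. So there is a last index $q$ with $t_q\le1$. With $\bar\nu=\max\nu$, we get for $i<q$
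\[
2\kappa_1\nu(t_i)^5\le H(t_{i+1})\le2\bar\nu^5(1+\kappa_1)^{-(q-1-i)} .
\]
Summing a geometric series gives $1/2<t_{q+1}-t_0\le K\bar\nu$. \hfill$\square$

In Parts 2 and 3, let $I\subset(L_\circ,\infty)$, $e_+=C_\star$ and $e_-=C_\star-\alpha$. For $L\in I$, take $a_j,\mu_j$ from \eqref{eq:tf} at $(u_\circ(L),L)$.

Given a Lipschitz function $U$ on a left half-line, let $y_j$ be its convolution with the impulse response of $[(z+\omega_m)(z+\omega_g)(z+\mu_j)]^{-1}$. Put
\begin{gather*}
y=\sum_ja_jy_j,\qquad w_j=\dot y_j,\qquad D=\tfrac d{dt}+\lambda,\\
\Delta=|\omega_m-\omega_g|,\qquad \rho_j=\mu_j-\lambda>0 .
\end{gather*}
Then
\begin{equation}\label{eq:w}
D(D+\Delta)(D+\rho_j)w_j=\dot U .
\end{equation}
The functions $\chi=(D+\rho_j)w_j$ and $\zeta=(D+\Delta)\chi$ do not depend on $j$. Indeed, they are the responses to $\dot U$ of $[(z+\omega_m)(z+\omega_g)]^{-1}$ and $(z+\lambda)^{-1}$.

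With $\Psi(y)=\max\{-e_+y,-e_-y\}\ge\kappa|y|$, define
\begin{equation}\label{eq:W}
W=\Psi(y)+\dot y\,\zeta-\frac12\sum_ja_j\big[(Dw_j)^2+\Delta\rho_jw_j^2\big].
\end{equation}
We write $y[L,U]$ and $W[L,U]$ when the dependence matters.

All the convolution kernels are continuous in $L$ and decay exponentially, uniformly on $I$. This has two consequences for $3\alpha$-Lipschitz inputs. First, $w_j$, $\dot w_j$ and $\zeta$ are bounded independently of the size of $U$, so
\begin{equation}\label{eq:Wlow}
W\ge\kappa|y|-K .
\end{equation}
Second, if $L$ converges and $U$ converges locally uniformly, then $y_j$ and its first three derivatives converge locally uniformly. The same then holds for $W$.

Call $U$ a \emph{relay response} on $[0,1]$ if, almost everywhere there, $\dot U\in[e_-,e_+]$, with $\dot U=e_+$ where $y<0$ and $\dot U=e_-$ where $y>0$.

\begin{lem}\label{lem:relay}
For every $R>0$ there exists $W_0\in(0,1]$ with the following property. Let $L\in I$, and let $U$ be $3\alpha$-Lipschitz on $(-\infty,1]$ with $|U(0)|\le R$. If $U$ is a relay response on $[0,1]$ and $W(0)>0$, then all zeros of $y$ in $[0,1]$ are simple and $W(1)\ge2W_0$.
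\end{lem}

\emph{Proof.} Almost everywhere, $\frac d{dt}\Psi(y)=-\dot U\dot y$. For any two functions, $(\frac d{dt}+2\lambda)(pq)=q\,Dp+p\,Dq$. Since $D\zeta=\dot U$,
\[
(\tfrac d{dt}+2\lambda)(\dot y\zeta)=\dot y\dot U+\zeta\sum_ja_jDw_j .
\]
Since $\zeta=(D+\Delta)(D+\rho_j)w_j$,
\begin{multline*}
(\tfrac d{dt}+2\lambda)\tfrac12\big[(Dw_j)^2+\Delta\rho_jw_j^2\big]\\
=\zeta Dw_j-(\Delta+\rho_j)(Dw_j)^2 .
\end{multline*}
Combining these identities gives $\dot W+2\lambda W=S$, where
\[
S=2\lambda\Psi(y)+\sum_ja_j(\Delta+\rho_j)(Dw_j)^2\ge0 .
\]
Thus $W>0$ on $[0,1]$. By \eqref{eq:W}, $y=\dot y=0$ would imply $W\le0$, so the zeros of $y$ are simple.

We also have $W(1)\ge\exp(-2\lambda)\int_0^1S$. It remains to bound this integral below. Suppose that it tends to zero along a sequence of admissible pairs $(L,U)$. By Arzel\`a--Ascoli, a subsequence converges. In the limit, $y=0$ and $Dw_j=0$ on $[0,1]$. Then $w_j=\chi/\rho_j$ and
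\[
0=\dot y=\chi\sum_ja_j/\rho_j ,
\]
so every $w_j$ vanishes.

Along the subsequence, $y$, $w_j$, $\dot w_j$ and $\ddot w_j$ therefore tend to zero uniformly on $[0,1]$, and so does $\nu$. By \eqref{eq:w}, $y^{(4)}-(\sum_ja_j)\dot U$ tends to zero in $L^\infty$. Since $-y\dot U=\Psi(y)$, the two inequalities in Lemma \ref{lem:core} eventually hold with fixed constants. Also, $\nu$ has no zero, because the zeros of $y$ are simple. This contradicts Lemma \ref{lem:core}. \hfill$\square$

\medskip\noindent\emph{Part 3: proofs of Theorem \ref{thm:steep} and Corollary \ref{cor:fragile}}

We use only the following properties of the initial state. It is physical, $L(0)$ lies in a fixed compact subset of $(L_\circ,\infty)$, and for a fixed $r>0$, at $t=0$,
\begin{equation}\label{eq:init}
\begin{gathered}
u\ge r,\qquad |u-u_\circ(L)|\ge r,\qquad \omega_uu\le k\alpha,\\
g+|m_0-u/\omega_m|\le1/r,\qquad 1+u\le\delta k\tau/r .
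\end{gathered}
\end{equation}
These hold on $\mathcal K$ for suitable $r$ and small $\delta$.

Choose $I\subset(L_\circ,\infty)$ to contain a fixed neighborhood of all values $\bar L(t)$ with $t<t_\varepsilon$. Work on the maximal interval $[0,t_*)\subset[0,t_\varepsilon)$ on which $L$ is interior to $I$ and
\begin{equation}\label{eq:boot}
0<u<1+\max\{u(0),\max_Iu_\circ\}.
\end{equation}
All estimates below concern times in this interval. We will show that $t_*=t_\varepsilon$.

\emph{Step 1: tracking.} The inequality $\omega_uu\le k\alpha$ persists, so $|\dot u|\le2k\alpha$. By Lemma \ref{lem:steady}, \eqref{eq:init} and \eqref{eq:boot}, the point $\bar m(u,L)$ moves with speed at most $Kk$. Its initial distance from $m$ is bounded, since $|\bar m_0-u/\omega_m|\le L$. Contraction and \eqref{eq:g} give
\[
|m-\bar m|_1+|g-\bar g|\le K\big(\exp(-\lambda t/2)+k\big).
\]
The right-hand side is at most $Kk$ after $t_1=(2/\lambda)\ln(1/k)$. On $[0,t_1]$, both $u$ and $L$ change by $o(1)$.

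\emph{Step 2: approach to the threshold.} Put
\[
U=(u-u_\circ(L))/k,\qquad Y=(g-g_\circ)/k .
\]
Then
\begin{equation}\label{eq:U}
\dot U=e-\omega_uu/k+o(1),\qquad |\dot U|\le3\alpha .
\end{equation}
Since $\partial_u\bar g>0$, Step 1 gives, for $t\ge t_1$,
\begin{equation}\label{eq:YU}
Y\operatorname{sgn}U\ge\kappa\min\{|U|,1/k\}-K .
\end{equation}
We have $V(g_\circ)=0$, $V'>0$ and $\beta<\delta k$. Hence, for each fixed $b>0$,
\begin{equation}\label{eq:switch}
e=\begin{cases}e_++o(1)&\text{if }Y\le-b,\\ e_-+o(1)&\text{if }Y\ge b.\end{cases}
\end{equation}

Fix $R$ so large that $|U|\ge R$ implies $Y\operatorname{sgn}U\ge1$ for small $k$. Step 4 imposes one more lower bound on $R$, also independent of $\delta$. If $U\ge R$, then $\dot u<0$ and $\dot U\le e_-/2$. If $U\le-R$, then $u\le\max_Iu_\circ$, so $\dot u>0$ and $\dot U\ge e_+/2$.

Since $|U(t_1)|\ge r/(2k)$, the first time $t_0>t_1$ with $|U|=R$ satisfies
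\begin{equation}\label{eq:t0}
t_1+\kappa/k\le t_0\le K(1+u(0))/k=o(\tau).
\end{equation}
Afterwards $|U|\le R$ and $\dot U=e+o(1)$. In particular, $u$ never reaches either bound in \eqref{eq:boot}.

\emph{Step 3: linear response.} Extend $U|_{t\ge t_1}$ to the left by the constant $U(t_1)$. We claim that
\begin{equation}\label{eq:lin}
Y(t)=y[L(t),U](t)+o(1),\qquad t\ge t_0 .
\end{equation}
Let $\xi=(m-\bar m(u_\circ(L),L),\,g-g_\circ)/k$. For $t\ge t_1$, Step 1 and Lemma \ref{lem:steady} give $|\xi|\le K(1+|U|)$. Because transport is quadratic in $m$,
\[
\dot\xi=\mathcal A(L)\xi+(U,0,\dots,0)^T+O(k|\xi|^2+\delta).
\]
Here $\mathcal A(L)$ is the Jacobian of the $(m,g)$ equations at the steady state for $u_\circ(L)$. It satisfies $|\exp(\sigma\mathcal A)|\le K\exp(-\lambda\sigma/2)$.

Fix $t\ge t_0$ and replace $\mathcal A(L(t-\sigma))$ by $\mathcal A(L(t))$. Since $|U(t-\sigma)|\le R+3\alpha\sigma$, the total remainder at time $t-\sigma\ge t_1$ is at most
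\[
K(k+\delta+1/\tau)(1+R+\sigma)^2 .
\]
Its contribution to the variation-of-constants formula is $o(1)$. The initial value at $t_1$ and the extension of $U$ contribute at most
\[
K(1+R+t-t_1)\exp(-\lambda(t-t_1)/2).
\]
This is $o(1)$ by \eqref{eq:t0}, which proves \eqref{eq:lin}.

\emph{Step 4: switching never stops.} Let $\mathcal W(t)=W[L(t),U](t)$. By \eqref{eq:Wlow}, \eqref{eq:YU} and \eqref{eq:lin}, $\mathcal W(t_0)\ge\kappa R-K-o(1)$, with $\kappa,K$ independent of $R$. Fix $R$ so that $\mathcal W(t_0)\ge1$ for small $\delta$, and take $W_0$ from Lemma \ref{lem:relay}.

Given $\varepsilon_1>0$, we claim the following for small $\delta$. If $t_0\le t<t_*-1$ and $\mathcal W(t)\ge W_0$, then
\begin{equation}\label{eq:step}
\mathcal W(t+1)\ge W_0,\quad \int_t^{t+1}\!\operatorname{dist}(e,\{e_-,e_+\})\le\varepsilon_1 .
\end{equation}

Suppose not, and take counterexamples with $\delta\to0$. Shift their times $t$ to zero. Along a subsequence, $U$ converges locally uniformly on $(-\infty,1]$, and $L$ converges uniformly on $[0,1]$ to a constant. By \eqref{eq:lin}, $Y$ converges uniformly on $[0,1]$ to the output $y$ of the limiting pair.

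By \eqref{eq:switch} and $\dot U=e+o(1)$, the limit is a relay response, and it has $W(0)\ge W_0$. Lemma \ref{lem:relay} gives $W(1)\ge2W_0$ and shows that $y$ has finitely many zeros. Away from them, $e$ converges to $e_-$ or $e_+$. Thus both inequalities in \eqref{eq:step} eventually hold, a contradiction.

By induction, \eqref{eq:step} holds at $t=t_0,t_0+1,\dots$, as long as $t+1<t_*$.

\emph{Step 5: growth.} Write $\Phi=\Phi(e_-,e_+)$, and let $\gamma$ be the slope of the chord. Then
\[
|\phi(e)-\Phi-\gamma e|\le K\operatorname{dist}(e,\{e_-,e_+\}).
\]
After $t_0$ we therefore have $\phi(e)-\Phi=\gamma\dot U+E$. The error $E$ is bounded, and $\int|E|\le K\varepsilon_1+o(1)$ over each unit interval of Step 4. From \eqref{eq:L},
\[
L(t)-\bar L(t)=\frac1\tau\int_0^t\exp\Big(\!-\frac{\omega_L(t-t')}\tau\Big)(\phi(e)-\Phi)\,dt' .
\]
Times before $t_0$ contribute $o(1)$ by \eqref{eq:t0}. The term $\gamma\dot U$ contributes $O(R/\tau)$ after integration by parts. The term $E$ contributes at most $K\varepsilon_1+o(1)$.

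These bounds are uniform in $t$. For small $\varepsilon_1$ and $\delta$, the length stays away from the boundary of $I$. Hence $t_*=t_\varepsilon$, and (i) follows.

On an interval of length $\Theta$ after $t_0$, the mean of $e$ is $O(R/\Theta)+o(1)$. So the mean of $C$ is within this amount of $C_\star$. By \eqref{eq:step}, the mean distance of $C$ from $\{0,\alpha\}$ is at most $\varepsilon_1+2\alpha/\Theta$. Markov's inequality now gives the time fractions in (ii) for large $\Theta$ and small $\varepsilon_1,\delta$. On $\mathcal K$, \eqref{eq:t0} gives $t_0\le\Theta/k$ for large $\Theta$. \hfill$\square$

\emph{Proof of Corollary \ref{cor:fragile}.} At equilibrium, $\phi(e)=\omega_LL$, $0<e<e_+$ and $u=ke/\omega_u$. Consider a limit point $L'$ of equilibrium lengths as $\delta\to0$.

If $L'<L_\circ$, then $g\le g_\infty(L)$ stays below $g_\circ$ by a fixed margin, so $e\to e_+$. This gives $\omega_LL'=\phi(e_+)>\Phi>\omega_LL_\circ$, which is impossible. Hence $L'\ge L_\circ$, so $e$ is bounded away from zero and $u\to\infty$. If $L'>L_\circ$, then $g\to g_\infty(L')>g_\circ$ and $e\to e_-<0$, which is also impossible. Thus $L\to L_\circ$ and $u\to\infty$.

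Increasing $L$ by $\varepsilon$ leaves the state physical. At this state, $g$ and $|m_0-u/\omega_m|=M$ are bounded, $\omega_uu\le k\alpha$, and
\[
\frac{1+u}{k\tau}\le\frac1{k\tau}+\frac\alpha{\omega_u\tau}\le(1+\alpha)\delta .
\]
So \eqref{eq:init} holds, and Steps 1--5 give (i) with $t_\varepsilon=\infty$. \hfill$\square$

\medskip\noindent\emph{Part 4: proof of Theorem \ref{thm:high}}

Choose $b>0$ such that $I_0=[L_1-b,L_2+b]$ lies in $(L_\star,\infty)$ and contains no zero of $F$. Let $I_1$ be a compact interval with the same left endpoint that contains $I_0$ and extends beyond the bound \eqref{eq:Lmax}. Let $I\subset(L_\star,\infty)$ be a compact neighborhood of $I_1$.

In this part, put
\[
U=u/k,\qquad \sigma=(\ln k)/\omega_m,\qquad e_+=C_\star-h(0),
\]
and let $r=\min\{e_+/2,\min_{\mathcal K}e\}>0$. Call a time a \emph{start} if
\[
L\in I_1,\qquad 0\le U\le1,\qquad N\le k,\qquad e\ge r .
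\]
For small $\delta$, time zero is a start. We follow one cycle from any start. Shift that start to $t=0$, and put $e_-=C_\star-h(g_\infty(L(0)))\le-\kappa$.

Let $K_1=2+2\alpha/e_+$. On $[0,K_1\sigma]$ we have $|U|\le1+\alpha t$. By \eqref{eq:reg2}, on this interval
\begin{equation}\label{eq:cyc}
\dot U=e+o(1),\qquad L=L(0)+o(1).
\end{equation}
Fix $\varepsilon_1>0$ smaller than $e_+/4$ and than every possible value of $|e_-|/4$. The constants $T_i$ below may depend on $\varepsilon_1$, but not on $\delta$ or on the start.

\emph{Filling.} Since $\beta$ is fixed, $|\dot e|\le K$. So $e\ge r/2$ on a fixed interval $[0,T_0]$, where $U\ge rt/4$. Therefore $N(T_0)\ge\kappa k$. Since $\dot N\ge-\omega_mN$,
\[
N(t)\ge\kappa\exp(\omega_m(\sigma-t)),\qquad t\ge T_0 .
\]
Lemma \ref{lem:full}(a) gives $|e-e_-|\le\varepsilon_1$ on an interval $[T_1,\sigma-T_1]$. There $\dot U\le e_-/2$. Hence $U<0$ on some interval $[T_2,\sigma-T_1]$, and $U(\sigma-T_1)\le-\kappa\sigma$.

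\emph{Emptying.} Let $P$ be the next zero of $U$, or $K_1\sigma$ if that comes first. Since $\dot U$ is bounded, $P\ge(1+\kappa)\sigma$. Production is at most $k(1+\alpha T_2)$ before $T_2$, and it vanishes on $[T_2,P]$. On the latter interval,
\[
N(t)\le T_3\exp(\omega_m(\sigma-t)).
\]
Lemma \ref{lem:full}(b) gives $|e-e_+|\le\varepsilon_1$ on $[\sigma+T_4,P]$. There $\dot U\ge e_+/2$, so for large $\sigma$,
\[
P\le\sigma+T_4+2\big(1+\alpha(\sigma+T_4)\big)/e_+<K_1\sigma .
\]
Thus $U(P)=0$, $N(P)\le k$ and $e(P)\ge r$. So $P$ is another start, provided $L(P)\in I_1$.

\emph{Averaging.} Outside a set of bounded measure in $[0,P]$, the error is within $\varepsilon_1$ of $e_-$ or $e_+$. By \eqref{eq:cyc}, $\int_0^Pe=o(P)$. We compare $\phi$ with its chord and use the fact that $\varepsilon_1$ is arbitrary. This gives, uniformly over starts,
\begin{equation}\label{eq:incr}
L(P)-L(0)=\frac P\tau\big(F(L(0))+o(1)\big).
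\end{equation}

Let $\Gamma$ be a primitive of $1/F$ on $I_0$. By \eqref{eq:incr}, each cycle within $I_0$ increases $\Gamma(L)$ by $(1+o(1))P/\tau$. Over the same time, $\Gamma(\tilde L)$ increases by $P/\tau$. The averaged solution leaves $[L_1,L_2]$ within time $K\tau$. Summing over cycles gives $\Gamma(L)-\Gamma(\tilde L)=o(1)$ until then. This keeps $L$ in $I_0$ and proves (i).

Suppose now that $F>0$. Each cycle starting in $I_0$ increases $L$ by at least $\kappa\sigma/\tau$, and during any cycle $L$ changes by $o(1)$. Together with \eqref{eq:Lmax}, this shows that every cycle ends in $I_1$, so cycles continue forever. After finitely many of them, $L$ remains above $L_2+b-o(1)$. The calcium bounds follow from the filling and emptying phases. This proves (ii). \hfill$\square$

\medskip\noindent\emph{Part 5: proofs of Theorem \ref{thm:ceiling} and Corollary \ref{cor:safe}}

Choose $g_1>0$ with $e_1=C_\star-h(g_1)>0$. Then choose $\ell>0$ such that
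\[
2\ell\le\min_{\mathcal K}L,\qquad \frac{2s\ell}{n\omega_g}<g_1,\qquad \omega_L\ell<\phi(e_1).
\]
Suppose that $L$ first reaches $\ell$ at time $t$. Then $M\le L\le2\ell$ during the preceding $\kappa\tau$ units of time. For large $\tau$ this gives $g(t)<g_1$, and hence $\dot L(t)>0$, a contradiction. With \eqref{eq:Lmax} and Part 1, the solution is physical forever and $L$ stays in a fixed interval $I$.

For small $\delta$ we have $\omega_u|u|\le k\alpha$ initially, and therefore always. So $|\dot u|\le2k\alpha$. Put
\[
L_+=\max\{L_\star,\hat\Phi/\omega_L\}+\varepsilon/2 .
\]
We claim that there exists $\bar u$, independent of $\omega_u$ and $\tau$, such that for all large $t$:

(a) $u(t)\le-\bar u$ implies $e(t)\ge e_1$;

(b) $u(t)\ge\bar u$ and $L(t)\ge L_+$ imply $e(t)<0$.

Take $B$ from Lemma \ref{lem:full}, with $\varepsilon_1$ smaller than both $g_1$ and $g_\infty(L_+)-g_\infty(L_\star)$. In case (a), $N$ is bounded on $[t-B,t]$ by a term that vanishes as $t\to\infty$, plus
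\[
\int_0^\infty\exp(-\omega_m\sigma)\big(2k\alpha(\sigma+B)-\bar u\big)^+d\sigma .
\]
The sum is at most $1/B$ for large $\bar u$ and $t$. In case (b), $u\ge\bar u-2k\alpha(B+1)$ on $[t-B-1,t]$, so $N\ge B$ on $[t-B,t]$ for large $\bar u$. Lemma \ref{lem:full} proves the claim.

By (a), $\dot u\ge ke_1$ at large times whenever $u\le-\bar u$. So eventually $u\ge-\bar u$, and $\tilde u=\min\{u,\bar u\}$ satisfies $|\tilde u|\le\bar u$. By (b) and \eqref{eq:u}, at almost every large time with $L\ge L_+$,
\[
ke\le\dot{\tilde u}+\omega_u\bar u .
\]
Let $\hat\Phi+\gamma e$ be an affine majorant of $\phi$ that attains $\hat\Phi$. The constant $\phi(C_\star)$ is also a majorant, so $\hat\Phi\le\phi(C_\star)\le\hat\Phi+\gamma C_\star$. Hence $\gamma\ge0$.

Put $Z=L-\gamma\tilde u/(k\tau)$. For small $\delta$ and large $t$ we have $|Z-L|\le\varepsilon/4$. Moreover, almost everywhere on $\{L\ge L_+\}$,
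\[
\tau\dot Z\le\hat\Phi-\omega_LL_++\gamma\omega_u\bar u/k\le-\omega_L\varepsilon/4 .
\]
It follows that $\limsup Z\le L_++\varepsilon/4$, which gives \eqref{eq:ceiling}. \hfill$\square$

\emph{Proof of Corollary \ref{cor:safe}.} If $\phi(e)\le\phi'(0)e$ everywhere, then $\hat\Phi=0$ for every $\alpha$ and $C_\star$. Theorem \ref{thm:ceiling} shows that $\phi$ is safe.

Otherwise, pair a point where this inequality fails with a point of opposite sign close to zero. This gives $e_-<0<e_+$ with
\[
\phi(e_+)/e_+>\phi(e_-)/e_- .
\]
Take $C_\star=e_+$ and $\alpha=e_+-e_-$. By \eqref{eq:chord}, $L_{osc}>L_\circ$ for small $\omega_L$. Fix a nonempty $\mathcal K$ as in Theorem \ref{thm:steep} and a small $\varepsilon<(L_{osc}-L_\circ)/3$. Then fix $k$ and $\beta$ as in \eqref{eq:reg1}, with $\beta$ so small that \eqref{eq:feas} holds and $L_\star<L_\circ+\varepsilon$. For all small $\omega_u$ and large $\tau$, solutions from $\mathcal K$ satisfy
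\[
\liminf_{t\to\infty}L\ge L_{osc}-\varepsilon>L_\star+\varepsilon .
\]
So $\phi$ is not safe.

Finally, a concave law lies below its tangent at zero. For an odd law, the tangent inequality at $e$ and at $-e$ forces equality. \hfill$\square$

\end{document}
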